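# Manipulation Attacks Erase the Exponential Gain of Large Privacy Budgets in Non-Interactive Multi-Attribute LDP

Claude

*Autonomous unpublished manuscript*

***Abstract*—For one categorical attribute, the error of frequency estimation under *local differential privacy* (LDP) falls exponentially with the budget ε, and robust protocols keep this gain under *manipulation attacks*. We show that the gain cannot be kept when users hold many attributes. We study non-interactive protocols with ε ≥ 1 that must be accurate on each of m attributes, against an attacker who sees all reports and rewrites a fraction γ of them. Our first result holds for every statistical task on a finite domain. Once γ exceeds a constant times ε/m, every protocol with independent per-user signals is matched by running, on each attribute, a public-coin protocol with budget O(√(ε/m)). The losses are a constant factor in ε, a factor O(√ln(e/γ)) in γ, and an arbitrarily small constant in the failure probability. Second, we determine the minimax worst-attribute ℓ₁ error of frequency estimation over all non-interactive protocols, up to universal constants. A vanishing fraction of corrupted users can multiply the number of users needed by Θ(e^ε/ε). Third, choosing the randomizers without knowing γ costs a factor Θ(ln ε) in this error, in the worst case as ε grows.**

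## 1. Introduction

Under local differential privacy (LDP), each user randomizes their own data before the server sees it. The server must then amplify weak evidence, which gives a few corrupted users a large influence on the result [2]. This is called a *manipulation attack*.

Deployed systems often use a budget $\epsilon>1$. One reason is that, for an alphabet of size $d$ and $\epsilon\le\ln d$, the number of users needed for frequency estimation is proportional to $e^{-\epsilon}$. A defense should preserve this gain if it can.

**Existing Defenses.** Cheu, Smith and Ullman [2] limit the attacker by sending each user a random signal and accepting one bit in return. Acharya, Sun and Zhang [3] treat longer messages. Zhao et al. [1] propose RobustLDP, whose report space grows with $\epsilon$. With $n$ users, a corrupted fraction $\gamma$ and $1\le\epsilon\le\ln d$, its $\ell_1$ error is $\tilde O(e^{-\epsilon/2}(d/\sqrt n+\gamma\sqrt d))$. A recent extension [4] handles users with several items.

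The design in [1] is presented as a tradeoff between preserving information and restricting the attacker. Yet its frequency estimator gives up nothing: it keeps the exponential gain, and its parameters do not depend on $\gamma$. This leaves a basic question. Is the tradeoff ever real, and what does it cost?

**Our Proposal.** We answer the question for users who hold $m$ attributes, each of which must be analyzed accurately. Without attacks, the usual advice is to let each user report a few sampled attributes with a large budget [5], [6]. We show that this advice fails under attack.

The threshold is $\gamma\asymp\epsilon/m$. Above it, an attacker can overwrite all the strongly informative reports about one attribute. For protocols with independent signals, we prove that the remaining reports can be simulated with budget $O(\sqrt{\epsilon/m})$, whatever the task. For frequency estimation we obtain the whole tradeoff, shown in Table 1.

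TABLE 1: Worst-attribute $\ell_1$ error of non-interactive frequency estimation for $1\le\epsilon\le\min\{m,\ln d\}$. Here $B=\sqrt{m/\epsilon}\,(d/\sqrt n+\gamma\sqrt d)$ and $\tau=\gamma m/\epsilon$. All entries are capped at a constant.

| Method | Range of $\gamma$ | Error |
|---|---|---|
| RobustLDP [1], one attribute per user | all | $\tilde O\big(d\sqrt{m/(ne^\epsilon)}+\gamma m\sqrt{d/e^\epsilon}\big)$ |
| HST [2], budget $\epsilon/m$ per attribute | all | $\tilde O\big(B\sqrt{m/\epsilon}\big)$ |
| Optimal (Theorem 3) | $\gamma=0$ | $\Theta\big(d\sqrt{m/(ne^\epsilon)}\big)$ |
| Optimal (Theorem 3) | all | $\Theta\big(B\sqrt{\epsilon e^{-\epsilon}}+\tau\ln(1+B/\tau)\big)$ |
| Optimal (Theorem 3) | $\gamma\ge\epsilon/m$ | $\Theta(B)$ |

The contributions, all for non-interactive protocols with $\epsilon\ge1$, are the following.

- For every task, we characterize robust multi-attribute protocols above the threshold in terms of single-attribute protocols that send one nearly unbiased bit. For i.i.d. signals the characterization is tight up to constants (Theorem 1).
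- For every task and independent signals, we show that splitting the budget evenly is nearly optimal above the threshold. Attack-free lower bounds for public-coin protocols at $\epsilon=1$ then become robust lower bounds that decay only linearly in $\epsilon$ (Theorem 2).
- We determine the minimax error of multi-attribute frequency estimation up to constants (Theorem 3).
- We determine the worst-case price of choosing its randomizers without knowing the size of the attack (Theorem 4).

**Roadmap.** Sections 2 and 3 give the background and the model. Section 4 explains the idea. Sections 5, 6 and 7 treat general tasks, frequency estimation and attack-agnostic randomizers. Section 8 discusses related work and Section 9 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Local Differential Privacy

**Definition 1.** *A randomizer $Q$ is $\epsilon$-LDP if $Q(O\mid x)\le e^\epsilon Q(O\mid x')$ for all inputs $x,x'$ and all events $O$.*

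Input domains are finite. Signals and reports take values in standard Borel spaces. The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, $d_H$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm. Bits take values $\pm1$, and $\mathrm{sign}(0)=0$. We set $\Phi(t)=t\ln t-t+1$.

### 2.2. Standard Tools

Besides Pinsker's inequality and Kantorovich duality, we use the following facts.

- **(F1)** [22] For independent uniform bits $\sigma_j$, $\mathbb E|\sum_j a_j\sigma_j|\ge\|a\|/\sqrt2$.
- **(F2)** [21] A game with finitely many players and compact convex strategy sets has a pure equilibrium if each payoff is continuous and is concave in that player's own strategy.
- **(F3)** [16] A random vector $V$ can be coupled with $G\sim N(a,I)$ so that $\mathbb E\|V-G\|^2\le2D(V\,\|\,N(a,I))$.
- **(F4)** [20] For i.i.d. vectors $V_i$ with bounded density and finite variance, the differential entropy of $N^{-1/2}\sum_{i\le N}V_i$ is at least that of $V_1$.
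- **(F5)** [19, Theorems 2.6.7 and 2.14.1] Let $\mathcal H$ be a class of sets of VC dimension at most $d$, all contained in one set of $M$-probability $\omega$. The empirical law $M_n$ of $n$ samples from $M$ satisfies $\mathbb E\sup_{O\in\mathcal H}|M_n(O)-M(O)|\lesssim\sqrt{\omega d/n}$.

## 3. Problem Formulation and Existing Solutions

### 3.1. Threat Model

We use the protocol structure and the attacker of [1]. The server draws signals $s_1,\dots,s_n$ independently of the data. User $i$ reports $Y_i\sim Q(\cdot\mid x_i,s_i)$. The protocol is $\epsilon$-LDP if $Q(\cdot\mid\cdot,s)$ is $\epsilon$-LDP for every $s$.

A signal may contain the user's index and a shared seed, so this covers all non-interactive protocols. We say explicitly when the signals must be *independent* or *i.i.d.* The protocols of [1], [4] have i.i.d. signals.

**Attacker's goals.** The attacker tries to spoil the answer for one attribute of its choice.

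**Attacker's capabilities.** It replaces $Y=(Y_1,\dots,Y_n)$ by any $Z$ with $d_H(Y,Z)\le q$. We write $\gamma=q/n$. The server then runs an aggregator $\mathcal A(s,Z)$ with fresh coins.

**Attacker's knowledge.** It knows the protocol, the data distribution, the signals and the honest reports.

### 3.2. Problem Formulation

**General tasks.** A task $T$ assigns a set $T(p)$ of acceptable answers to each distribution $p$ on a finite set $\mathcal X$. This includes estimation, testing, selection and learning.

In the task $T^m$, users hold i.i.d. samples from a distribution $P$ on $\mathcal X^m$ with marginals $P_1,\dots,P_m$. The server outputs $o_1,\dots,o_m$. A protocol *$(q,\beta)$-solves* $T^m$ if $\Pr[o_j\notin T(P_j)]\le\beta$ for every $P$, every $j$ and every attack on at most $q$ reports.

**Frequency estimation.** Here $\mathcal X=[d]$. The risk of a protocol is the supremum of $\mathbb E\|\hat p_j-P_j\|_1$ over $P$, $j$ and attacks on at most $q$ reports. Let $R^*(q)$ be the infimum of this risk over $\epsilon$-LDP protocols.

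### 3.3. Existing Solutions

**Splitting the users.** Each attribute is assigned $n/m$ users, who spend their whole budget on it.

**Splitting the budget.** Every user reports every attribute with a small budget.

**Drawbacks.** In the first method, $n/m$ corruptions remove an attribute completely. The second method forgoes the exponential gain. One might hope that a better encoding has both advantages. Our results rule this out.

## 4. Our Proposal

### 4.1. Intuitions

An $\epsilon$-LDP report carries at most $\epsilon$ nats, so some attribute receives at most $\delta=\epsilon/m$ nats per user. There are two ways to spend them. A protocol can send a report with a large likelihood ratio $k$, but only with probability about $\delta/\ln k$. Alternatively, it can give every report a bias of about $\sqrt\delta$.

The exponential gain comes from the first kind of report. These reports are rare, so an attacker with $\gamma\gtrsim\delta$ can overwrite all of them. A robust protocol must therefore succeed from the second kind alone.

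### 4.2. General Framework

The next definition describes reports of the second kind. Fix $\eta=1/21$.

**Definition 2.** *A single-attribute protocol is $\delta$-quiet if user $i$ sends one bit with mean $f(x_i,s_i)$, where $|f|\le\eta$ and*
$$\frac1n\sum_{i=1}^n\mathbb E f(x,s_i)^2\le\delta\qquad\text{for every }x\in\mathcal X.$$

Our reductions charge their simulation errors to the corruption budget, as follows.

**Lemma 1.** *Suppose a protocol $(q,\beta)$-solves $T$. Let $(s,Y)$ have the law of its signals and honest reports under $p$. If $Z$ is any random vector on the same space with $\Pr[d_H(Y,Z)>q]\le\zeta$, then $\Pr[\mathcal A(s,Z)\notin T(p)]\le\beta+\zeta$.*

Indeed, an attacker can draw $Z$ from its conditional law given $(s,Y)$ and submit it whenever $d_H(Y,Z)\le q$.

## 5. General Tasks

### 5.1. Method Description

We transform a protocol for $T^m$ in three steps.

**Isolation.** We choose one attribute and let each user fill in the others at random. For a suitable choice, the resulting randomizer has density $1+g_x(s,y)$ with respect to a law $\nu(\cdot\mid s)$, and it leaks at most $\epsilon/m$ nats on every input $x$.

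**Clipping.** Let $h_x$ be $g_x$ clipped to $[-\eta/2,\eta/2]$. The server appends to each signal two fresh independent draws $y^+,y^-$ from $\nu(\cdot\mid s)$. The user selects one of them by sending a bit with mean
$$f=h_x(s,y^+)-h_x(s,y^-).\tag{1}$$
The server passes the selected draws to the original aggregator.

**Spreading.** A quiet protocol has small bias only on average. Algorithm 1 makes the bias uniformly small. Its users apply the hemisphere randomizer of [12], [2], [1] to the vector of biases of all the simulated users.

> **Algorithm 1: Simulating a $\delta$-quiet protocol for $n$ users with $N$ users**
>
> **Parameters:** $A\ge2$, $r=\sqrt{Aen\delta}$, $\kappa=r\sqrt{\pi/(2N)}$.
> 1. The server draws the signals $s_1,\dots,s_n$ of the quiet protocol and publishes them.
> 2. Define $F(x)=\sqrt e\,(f(x,s_l))_{l\le n}$ and $\tilde F(x)=F(x)\mathbf 1\{\|F(x)\|\le r\}$.
> 3. User $i$ receives an independent $G_i\sim N(0,I_n)$ and sends a bit with mean $(\kappa/r)\|\tilde F(x_i)\|\,\mathrm{sign}\langle G_i,\tilde F(x_i)\rangle$.
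> 4. From the received bits $Z_i$, the server computes $W=N^{-1/2}\sum_iZ_iG_i$.
> 5. It draws independent bits $\hat Y_l$ with means $\sin W_l$ and returns $\mathcal A(s,\hat Y)$.

### 5.2. Theoretical Analysis

In the next two theorems, $T$ is any task and $\zeta\in(0,1)$ is arbitrary. The constant $C$ depends only on $\zeta$. Protocols have $n$ users unless stated otherwise.

**Theorem 1.** *Let $0<q\le n$.*

*(a) Suppose an $\epsilon$-LDP protocol $(q,\beta)$-solves $T^m$ and $q/n\ge C\epsilon/m$. Then a $(6\epsilon/m)$-quiet protocol $(q/2,\beta+\zeta)$-solves $T$. Its signals are independent, or i.i.d., if the original signals are.*

*(b) Suppose a $\delta$-quiet protocol $(q,\beta)$-solves $T$. Then a protocol with budget $m\delta+2\ln(n/q)+C$ $(q/2,\beta+\zeta)$-solves $T^m$. If the signals are i.i.d., then a protocol with i.i.d. signals and budget $O(1+m\delta)$ $(q,\beta)$-solves $T^m$.*

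For i.i.d. signals and $\epsilon\ge1$, the two directions match up to constant factors in $\epsilon$ and $q$. The next theorem expresses the same phenomenon in terms of ordinary LDP.

**Theorem 2.** *Suppose an $\epsilon$-LDP protocol with independent signals $(q,\beta)$-solves $T^m$, where $2\le q\le n$ and $q/n\ge C\epsilon/m$. Then the following protocols, which use a shared seed, exist.*

*(a) A $C\sqrt{\epsilon/m}$-LDP protocol that $(q',\beta+\zeta)$-solves $T$, where $q'=q/(C\sqrt{\ln(en/q)})$.*

*(b) A $1$-LDP protocol with $\lceil Cn\epsilon/m\rceil$ users that $(0,\beta+\zeta)$-solves $T$.*

*Conversely, if any $\epsilon_0$-LDP protocol $(q,\beta)$-solves $T$, then an $O(1+m\epsilon_0^2)$-LDP protocol $(q,\beta)$-solves $T^m$.*

The proofs are in Appendices A–C. The converse runs coupled copies of the single-attribute protocol, one per attribute. Applying it to the protocol in (a) gives back a total budget of $O(\epsilon)$. In this sense an even split of the budget is nearly optimal for every task.

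Part (b) is a tool for lower bounds. Suppose public-coin $1$-LDP protocols need $N_1\ge2$ users to solve $T$ with failure probability $\beta+\zeta$ and no attack. Then any protocol satisfying the hypotheses of Theorem 2 needs $n\ge mN_1/(2C\epsilon)$ users.

## 6. Frequency Estimation

### 6.1. Method Description

We divide the attributes into blocks of size $b$, padding with dummy attributes. For each block the user sends a $b\times d$ matrix $y$, with one row per attribute. No signals are needed.

**Local randomizer.** There are two options.

- *Majority randomizer*, after [12]. Use $\lfloor\epsilon\rfloor$ blocks. Draw $y\in\{\pm1\}^{b\times d}$ with density $1+\frac13\mathrm{sign}(\sum_jy_{j,x_j})$ relative to the uniform law.
- *Level-$k$ randomizer*, for real $k$ with $2\le k\le\min\{d,e^\epsilon\}$, after [14]. Use $\lfloor\epsilon/\ln k\rfloor$ blocks and put $\rho=1/(bk)$. Draw $y\in\{0,1\}^{b\times d}$ with density proportional to $1+(k-1)\max_jy_{j,x_j}$ relative to independent Bernoulli$(\rho)$ entries.

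The normalizing constants do not depend on $x$. A block therefore costs $\ln2$ or $\ln k$ respectively, and both options are $\epsilon$-LDP.

**The aggregator.** The law $M_p$ of an honest row depends only on the marginal $p$ of its attribute. Let $\hat M$ be the empirical law of the rows received for that attribute. Let $\mathcal H$ be the class of halfspaces $\{y:\langle v,y\rangle>0\}$ with $v\in\mathbb R^d$. Following [15], the server returns
$$\hat p\in\arg\min_p\ \sup_{O\in\mathcal H}|M_p(O)-\hat M(O)|.\tag{2}$$

**Optimal attack.** The attacker picks an attribute about which the reports carry little information. It then resamples reports so as to cancel the part of their likelihood ratios above a threshold.

### 6.2. Theoretical Analysis

Define
$$K=\min\{d,e^\epsilon\},\qquad H=\frac d{\sqrt n}+\gamma\sqrt d,\qquad B=H\sqrt{\frac m\epsilon},\qquad\tau=\frac{\gamma m}\epsilon.$$

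**Theorem 3.** *For all $n,m\ge1$, $d\ge2$, $\epsilon\ge1$ and $0\le q\le n$,*
$$R^*(q)\asymp\min\left\{1,\ \frac H{\sqrt K}+B\sqrt{\frac{\ln K}K}+\tau\ln\Big(1+\frac B\tau\Big)\right\},\tag{3}$$
*where the last term is zero if $q=0$. The lower bound allows arbitrary shared randomness.*

The proof is in Appendix D. We discuss four consequences.

- *1) One attribute.* For $m=1$, (3) reduces to $\min\{1,H/\sqrt K\}$. For $\epsilon\le\ln d$ this is the rate of [1] without its logarithmic factor, with a matching lower bound.
- *2) Loss of the exponential gain.* If $\gamma\ge\epsilon/m$, then $R^*\asymp\min\{1,B\}$. Take $\epsilon=\ln d$ and a small constant target error. Without attacks, $\Theta(md)$ users are needed. For $\epsilon/m\le\gamma\le c\sqrt{\epsilon/(md)}$, with $c$ a small constant, the task is still solvable but needs $\Theta(md^2/\epsilon)$ users. The ratio is $\Theta(e^\epsilon/\epsilon)$.
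- *3) The error is not additive.* Take $\epsilon=\ln d$, $m\ge d^2$, $q=d^2$ and $n\asymp md^2/\epsilon$. The optimal attack-free error is $O(\sqrt{\epsilon e^{-\epsilon}})$. So is the optimal error with the same $\gamma$ and unlimited users. Yet $R^*(q)\asymp1$.
- *4) The threshold in Theorem 2 is sharp.* Let $\epsilon=\ln d\to\infty$, $m\ge d\epsilon$ and $\gamma=o(\epsilon/m)$. Then (3) allows vanishing error with $n\epsilon/m=o(d^2)$. A $1$-LDP protocol needs $\Omega(d^2)$ users, so the conclusion of Theorem 2(b) fails.

**Fake users.** Consider protocols with no signals and one common randomizer. For them, (3) also holds against a much weaker attacker: each report is replaced independently with probability $\gamma$ by a draw from a law chosen with knowledge of $P$ only. This is proved at the end of Appendix D.

## 7. Attack-Agnostic Randomizers

### 7.1. Method Description

The best level $k$ depends on $\gamma$, which the server may not know when it deploys the randomizers. It can hedge by dividing the users into equal groups. One group runs the majority randomizer. The others run the levels $K,K^{1/2},K^{1/4},\dots$ that are at least $2$.

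### 7.2. Theoretical Analysis

The loss from hedging is unavoidable in the worst case, even if the aggregator is later told $q$.

**Theorem 4.** *(a) For all parameters in Theorem 3, there are $\epsilon$-LDP randomizers that do not depend on $q$ such that, for every $q$, some aggregator has risk $O(\ln(e\epsilon))\,R^*(q)$.*

*(b) Let $d$ be sufficiently large, $\epsilon=\ln d$, $m\ge d\epsilon$ and $n\ge md^2/\epsilon$. For every choice of signals and $\epsilon$-LDP randomizers, there is a $q$ for which every aggregator has risk $\Omega(\ln\epsilon)\,R^*(q)$.*

The proof is in Appendix E.

## 8. Related Work

**Defense against manipulation attacks.** Robust frequency estimation for one attribute is studied in [1], [2], [3], for batches in [7], and under selective dropout in [9]. The work [4] bounds the total $\ell_1$ error for sparse vectors. Connections between LDP and contamination are developed in [8]. The estimation bounds of [1]–[4] are sums of an honest term and a manipulation term. Theorem 3 shows that the two cannot in general be optimized separately.

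**Direct sums and composition.** The isolation step is a product-distribution form of Jain's superadditivity of capacity, which Jain and Klauck [10] used for direct sums in communication complexity. Selecting from public samples with one bit goes back to [11]. Square-root composition under pure LDP appears for binary attributes in [12], [13], and our converse directions build on that idea.

**Proof techniques.** Attacks by coupling follow [3]. The Assouad argument is of the type used in [12], [23]. The inequality in Lemma 2 is of Johnson–Schechtman type [18]. Appendix C uses the Gaussian rotation argument of Maurey and Pisier [17].

## 9. Conclusion

For non-interactive protocols with many attributes, preserving information and restricting the attacker are conflicting goals. The conflict becomes complete at a corrupted fraction of order $\epsilon/m$, and we have determined its cost for frequency estimation.

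The results are information-theoretic, and we do not claim that (2) or the couplings are efficiently computable. We do not treat interactive protocols or the error averaged over attributes. We also do not know whether the factor $\sqrt{\ln(en/q)}$ in Theorem 2 is necessary.

## Appendix A. Proof of Theorem 1(a)

Put $\delta=\epsilon/m$. Let $S$ be the signal of a uniformly random user.

**Isolation.** Consider a game in which player $j$ chooses a distribution $\mu_j$ on $\mathcal X$. Draw $X\sim\mu_1\otimes\dots\otimes\mu_m$ and $Y\sim Q(\cdot\mid X,S)$. Player $j$ receives the mutual information $I(X_j;S,Y)$. This payoff is concave in $\mu_j$. It is continuous because all likelihood ratios lie in $[e^{-\epsilon},e^\epsilon]$. By (F2) there is an equilibrium $\mu$.

The coordinates of $X$ are independent, so
$$\sum_jI(X_j;S,Y)\le I(X;Y\mid S)\le\epsilon.\tag{4}$$
Choose a player $j$ whose payoff is at most $\delta$. Let $Q'(\cdot\mid x,s)$ place $x$ in coordinate $j$, draw the other coordinates from $\mu$, and apply $Q$. With the $j$th output of the aggregator, $Q'$ $(q,\beta)$-solves $T$.

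Let $\nu(\cdot\mid s)=\sum_x\mu_j(x)Q'(\cdot\mid x,s)$ and $1+g_x=dQ'(\cdot\mid x,s)/d\nu(\cdot\mid s)$. Below, expectations are over $S$ and $y\sim\nu(\cdot\mid S)$. When $\mu_j$ moves toward the point mass at $x$, the derivative of the payoff is $\mathbb E\,\Phi(1+g_x)-I(X_j;S,Y)$. At equilibrium this is nonpositive. Since $\Phi(1+t)\ge t^2/(2+|t|)$ for $t\ge-1$,
$$\mathbb E\frac{g_x^2}{2+|g_x|}\le\delta\qquad\text{for every }x.\tag{5}$$

**Clipping.** Put $c=\eta/2$. The function $t^2/(2+t)$ increases on $[0,\infty)$, and $t\le\frac{2+c}{c}\cdot\frac{t^2}{2+t}$ for $t\ge c$. Hence (5) gives
$$\mathbb Eh_x^2\le3\delta,\qquad\mathbb E|g_x-h_x|\le3\delta/c.$$
The bias (1) thus satisfies $|f|\le\eta$ and $\mathbb Ef^2\le2\,\mathbb Eh_x^2\le6\delta$. The new protocol is $6\delta$-quiet, and appending fresh pairs keeps the signals independent or i.i.d.

Given $x$ and $s$, the selected draw has $\nu$-density $1+h_x-\int h_x\,d\nu$. Since $\int g_x\,d\nu=0$, its total variation distance from $Q'(\cdot\mid x,s)$ is at most $\int|g_x-h_x|\,d\nu$.

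Given the original signals, couple each selected draw optimally with an honest report of $Q'$, independently across users. The expected number of disagreements is at most $3n\delta/c$. By Markov's inequality, there are more than $q/2$ with probability at most $6n\delta/(cq)$, which is at most $\zeta$ for large $C$. An attack changes at most $q/2$ further draws. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Theorem 1(b) and the Converse in Theorem 2

**Arbitrary signals.** For each attribute, draw an independent copy of the signal vector and assign its entries to users by an independent uniform permutation. For a fixed user and input, the biases $f_1,\dots,f_m$ are then independent, with $\mathbb Ef_j^2\le\delta$.

The user draws independent bits $\sigma_j$ with means $f_j$. Their density relative to the uniform law is $L(\sigma)=\prod_j(1+f_j\sigma_j)$, and
$$\mathbb E L(\sigma)=\mathbb E\prod_j(1+f_j^2)\le e^{m\delta}.$$
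Put $\lambda=\zeta q/(4n)$. The user replaces $\sigma$ by a uniform string if $L(\sigma)>e^{m\delta}/\lambda$, and otherwise does so with probability $\lambda$.

The density of the report lies between $\lambda$ and $2e^{m\delta}/\lambda$, so the budget is at most $m\delta+\ln(2/\lambda^2)$. Each user makes a replacement with probability at most $2\lambda$. More than $q/2$ replacements therefore occur with probability at most $\zeta$. Lemma 1 now applies to each attribute.

**I.i.d. signals.** To remove the logarithm, we correlate the bits.

**Lemma 2.** *Let $S_1,\dots,S_b$ be independent. Suppose $|f_j(S_j)|\le\eta$ and $\sum_j\mathbb Ef_j(S_j)^2\le\eta^2$. Let $\sigma$ be independent of them and uniform on $\{\pm1\}^b$. There is a function $\phi(S_1,\dots,S_b,\sigma)$, odd in $\sigma$, with $|\phi|\le1/3$ and $\mathbb E[\phi\,\sigma_j\mid S_j]=f_j(S_j)$ for all $j$.*

*Proof.* Take integrable $h_j=h_j(S_j)$, not all zero. Put $L=(\sum_jh_j^2)^{1/2}$ and $a=\mathbb EL$. Let $O_j$ be the event $\sum_{l\ne j}h_l^2\le4a^2$. It is independent of $S_j$ and has probability at least $1/2$.

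The events $O_j\cap\{|h_j|>2a\}$ are disjoint, so
$$\sum_j\mathbb E|h_j|\mathbf 1\{|h_j|>2a\}\le2\,\mathbb EL=2a.$$
On $O_j\cap\{|h_j|\le2a\}$ we have $L\le2\sqrt2\,a$, so
$$\sum_j\mathbb Eh_j^2\mathbf 1\{|h_j|\le2a\}\le2\,\mathbb EL^2\mathbf 1\{L\le2\sqrt2\,a\}\le4\sqrt2\,a^2.$$
Use $|f_j|\le\eta$ on the first part and Cauchy–Schwarz on the second. With (F1),
$$\Big|\sum_j\mathbb Ef_jh_j\Big|\le4.4\,\eta a\le7\eta\,\mathbb E\Big|\sum_j\sigma_jh_j\Big|.$$
By the Hahn–Banach theorem, the functional $\sum_j\sigma_jh_j\mapsto\sum_j\mathbb Ef_jh_j$ extends to $L_1$ with norm at most $7\eta=1/3$. Take $\phi$ to be the odd part of a representing function bounded by $1/3$. ∎

Give each user $m$ independent signals. Divide the attributes into blocks of size at most $b=\max\{1,\lfloor\eta^2/\delta\rfloor\}$. For each block and each input $x$, apply Lemma 2 to the functions $f(x_j,\cdot)$. The user sends $\sigma$ with density $1+\phi$ relative to the uniform law.

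Since $\phi$ is odd, this is a probability density for all signals. It takes values in $[2/3,4/3]$, so each block costs $\ln2$. There are at most $1+2m\delta/\eta^2$ blocks. The signals and bits of each attribute have exactly their honest single-attribute law, so Lemma 1 applies with $\zeta=0$. This proves Theorem 1(b).

**The converse in Theorem 2.** If $e^{\epsilon_0}-1>\eta/2$, independent copies have budget $m\epsilon_0=O(m\epsilon_0^2)$.

Otherwise, take $\nu(\cdot\mid s)=Q(\cdot\mid x_0,s)$ for a fixed $x_0$. Clipping changes nothing, so (1) simulates the protocol exactly, with $|f|\le\kappa_0:=2(e^{\epsilon_0}-1)\le\eta$. Each user rounds each of their $m$ biases at random to $\pm\kappa_0$, preserving its mean. Apply Lemma 2 to these constants, in blocks of size $\lfloor\eta^2/\kappa_0^2\rfloor$. Each attribute again has its honest law, and the budget is $O(1+m\epsilon_0^2)$. ∎

## Appendix C. Proof of Theorem 2(a) and (b)

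Apply Theorem 1(a) with $\zeta/2$, and rename the parameters. We may then start from a $\delta$-quiet protocol with independent signals that $(q,\beta)$-solves $T$, where
$$\delta=6\epsilon/m,\qquad 1\le q\le n,\qquad n\delta\le q/C_1.$$
Here $C_1$ can be made as large as needed in terms of $\zeta$. Run Algorithm 1 with $A=4/\zeta$. It is $3\kappa$-LDP when $\kappa\le1/2$.

Fix $p$, and put $\theta=\mathbb E_{x\sim p}F(x)$ and $\tilde\theta=\mathbb E_{x\sim p}\tilde F(x)$. Let $\mathsf R(w)$ denote a vector of independent bits with means $\sin w_l$. Let $\Gamma\sim N(0,I_n)$. We compare, in order, the honest reports $Y$, $\mathsf R(\theta+\Gamma)$, $\mathsf R(\tilde\theta+\Gamma)$ and $\hat Y$. All couplings are conditional on $s$.

**The error by rounding.** Given $s$, the honest bits are independent with means $\bar f_l=\theta_l/\sqrt e$. The bits of $\mathsf R(\theta+\Gamma)$ are independent with means $e^{-1/2}\sin\theta_l$. The means differ by at most $e|\bar f_l|^3/6\le\bar f_l^2$. So there is a coupling with
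$$\mathbb E\,d_H(Y,\mathsf R(\theta+\Gamma))\le n\delta\le q/C_1.\tag{6}$$

**The error by truncation.** Fix $x$, and put $U=\|F(x)\|^2$ and $u=en\delta$, so that $r^2=Au$. Then $\mathbb EU\le u$. Independence of the signals gives $\mathrm{Var}\,U\le e\eta^2u\le u$.

On the event $U>r^2$ we have both $\sqrt U\le U/r$ and $\sqrt U\le4(U-\mathbb EU)^2/r^3$. Bounding a minimum by a geometric mean,
$$\mathbb E\sqrt U\,\mathbf 1\{U>r^2\}\le\min\{u/r,\ 4u/r^3\}\le2/A.$$
Hence $\mathbb E\|\theta-\tilde\theta\|\le2/A$. By Pinsker's inequality there is a coupling with
$$\Pr[\mathsf R(\theta+\Gamma)\ne\mathsf R(\tilde\theta+\Gamma)]\le1/A=\zeta/4.\tag{7}$$

**One honest user.** Fix $s$. Let $V_i$ be $G_i$ multiplied by the honest bit of user $i$. Given $G_i$, this bit has mean $\psi(G_i)$, where $\psi$ is odd and $|\psi|\le\kappa$. So the $V_i$ are i.i.d. with density $1+\psi$ relative to $N(0,I_n)$.

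For $w\ne0$, $\mathbb E[G_i\,\mathrm{sign}\langle G_i,w\rangle]=\sqrt{2/\pi}\,w/\|w\|$. The mean of $V_i$ is therefore $a=\tilde\theta/\sqrt N$, and $\|a\|\le\kappa$. Moreover,
$$D(V_i\,\|\,N(a,I))=D(V_i\,\|\,N(0,I))-\|a\|^2/2\le\kappa^2.\tag{8}$$

**Proof of (b).** Take $N=\lceil8\pi r^2/\zeta^2\rceil$, so that $\kappa\le\zeta/4$. Without an attack, $W-\tilde\theta=N^{-1/2}\sum_i(V_i-a)$. This vector has the same second moment as $V_1-a$, and by (F4) it has at least the same entropy. So (8) gives $D(W\,\|\,N(\tilde\theta,I))\le\kappa^2$.

Thus $\hat Y$ can be coupled to equal $\mathsf R(\tilde\theta+\Gamma)$ except with probability $\zeta/4$. With (6) and (7), $\Pr[d_H(Y,\hat Y)>q]\le\zeta/2+1/C_1\le\zeta$. Lemma 1 proves (b).

**Proof of (a).** Take $N=n$. Then $\kappa^2\le5A\delta$, which gives the claimed budget, and $n\kappa^2\le5Aq/C_1$. Put $q'=q/(C_1\sqrt{\ln(en/q)})$.

Fix $s$ and an attack. Then $W=n^{-1/2}\sum_i\xi_iV_i$, where $\xi$ is a random element of the set $\Xi$ of sign vectors with at most $q'$ negative entries. We have $\ln|\Xi|\le q'\ln(en/q')$.

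By (8) and (F3), we can write $V_i=a+\Gamma_i+\Delta_i$. Here the pairs $(\Gamma_i,\Delta_i)$ are i.i.d., $\Gamma_i$ is standard Gaussian, $\mathbb E\Delta_i=0$ and $\mathbb E\|\Delta_i\|^2\le2\kappa^2$. Put $\Gamma^\xi=n^{-1/2}\sum_i\xi_i\Gamma_i$. For every $\xi\in\Xi$,
$$\sqrt n\,\|W-\tilde\theta-\Gamma^\xi\|\le2q'\kappa+\Big\|\sum_i\Delta_i\Big\|+2\sqrt{q'}\Big(\sum_i\|\Delta_i\|^2\Big)^{1/2}.\tag{9}$$
The right side has expectation at most $2q'+6\kappa\sqrt{nq}$.

Let $\varphi$ be $1$-Lipschitz for $d_H$, and put $\Psi(w)=\mathbb E\varphi(\mathsf R(\tilde\theta+w))$. Each partial derivative of $\Psi$ is at most $1/2$ in absolute value, so $\|\nabla\Psi\|\le\sqrt n/2$.

Fix a deterministic $\xi\in\Xi$ with $t\ge1$ negative entries, and let $\mathbf 1$ be the all-ones vector. Define $\vartheta\in[0,\pi]$ by $\cos\vartheta=1-2t/n$, so that $\vartheta\le\pi\sqrt{q'/n}$. There is a standard Gaussian $\Gamma'$, independent of $\Gamma^{\mathbf 1}$, such that the path
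$$X(v)=\Gamma^{\mathbf 1}\cos v+\Gamma'\sin v$$
satisfies $X(\vartheta)=\Gamma^\xi$. The velocity $\dot X(v)$ is standard Gaussian and independent of $X(v)$. By Jensen's inequality, for all $\lambda>0$,
$$\mathbb Ee^{\lambda(\Psi(\Gamma^\xi)-\Psi(\Gamma^{\mathbf 1}))}\le\frac1\vartheta\int_0^\vartheta\mathbb Ee^{\lambda\vartheta\langle\nabla\Psi(X(v)),\dot X(v)\rangle}dv\le e^{\lambda^2\pi^2q'/8}.$$
The sub-Gaussian maximal inequality gives
$$\mathbb E\max_{\xi\in\Xi}\big(\Psi(\Gamma^\xi)-\Psi(\Gamma^{\mathbf 1})\big)\le3q'\sqrt{\ln(en/q')}.\tag{10}$$
Combining (9), (10) and the gradient bound,
$$\mathbb E\varphi(\hat Y)-\mathbb E\varphi(\mathsf R(\tilde\theta+\Gamma))\le q'+3\kappa\sqrt{nq}+3q'\sqrt{\ln(en/q')}.$$

We have $\kappa\sqrt{nq}\le q\sqrt{5A/C_1}$ and $\ln(en/q')\le(2+\ln C_1)\ln(en/q)$. For large $C_1$ the right side is therefore at most $\zeta q/4$. By Kantorovich duality, $\hat Y$ and $\mathsf R(\tilde\theta+\Gamma)$ can be coupled at expected Hamming distance at most $\zeta q/4$.

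Glue this coupling to (6) and (7). Markov's inequality gives $\Pr[d_H(Y,\hat Y)>q]\le\zeta/2+1/C_1\le\zeta$. Lemma 1 proves (a). ∎

## Appendix D. Proof of Theorem 3

Put $\delta=\epsilon/m$, so that $B=H/\sqrt\delta$ and $\tau=\gamma/\delta$.

**The error of the two randomizers.** Relative to the base law, an honest row has density $1+\lambda\langle p,y-\mathbb Ey\rangle$. For the majority randomizer, (F1) gives
$$\lambda=\frac{\mathbb E|\sigma_1+\dots+\sigma_b|}{3b}\ge\frac1{3\sqrt{2b}}.$$
For level $k$,
$$\lambda=\frac{(k-1)(1-\rho)^{b-1}}{1+(k-1)(1-(1-\rho)^b)}\in[k/8,\ k].$$

Let $v=\hat p-p$. Its entries sum to zero, so $M_{\hat p}-M_p$ has density $\lambda\langle v,y\rangle$. The total variation distance is thus attained on a set of $\mathcal H$. The attack changes each empirical probability by at most $\gamma$. The class $\mathcal H$ has VC dimension at most $d$, and none of its sets contains $0$. By (2) and (F5),
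$$\mathbb E\,\mathrm{TV}(M_{\hat p},M_p)\lesssim\gamma+\sqrt{\omega d/n},\qquad\omega=M_p(y\ne0).\tag{11}$$

For the majority randomizer, (F1) gives $\mathrm{TV}(M_{\hat p},M_p)\gtrsim\|v\|_1/\sqrt{bd}$. Its risk is $O(H\sqrt b)$, which is $O(B)$ when $\delta\le1$.

For level $k$, we have $\omega\le\min\{1,(d+\lambda)\rho\}\le\min\{1,2d\rho\}$. Let $y,y'$ be independent draws from the base law. Then $y_x-y'_x=\sigma_xe_x$, where the $\sigma_x$ are uniform bits and the $e_x$ are Bernoulli with mean $\rho'\in[\rho,2\rho]$, all independent. For fixed $v$, use symmetrization, (F1), Cauchy–Schwarz, and then Jensen's inequality conditional on $e_x=1$:
$$\mathbb E|\langle v,y\rangle|\gtrsim\mathbb E\Big(\sum_xv_x^2e_x\Big)^{1/2}\ge\sum_x|v_x|\,\mathbb E\frac{e_x}{(1+\sum_{x'\ne x}e_{x'})^{1/2}}\ge\frac{\rho'\|v\|_1}{\sqrt{1+d\rho'}}.$$
Hence $\|v\|_1\lesssim b\sqrt{1+d\rho}\ \mathrm{TV}(M_{\hat p},M_p)$. By (11), the risk is $O(b\gamma+H\sqrt{b/k})$. Since $b\le1+2(\ln k)/\delta$,
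$$\text{risk}\lesssim\frac H{\sqrt k}+\gamma+B\sqrt{\frac{\ln k}k}+\tau\ln k.\tag{12}$$

**Upper bound.** The risk never exceeds $2$.

If $B\le\tau$, then $\delta\le1/d$, because $B\ge\tau\sqrt{d\delta}$. The majority randomizer has risk $O(B)=O(\tau\ln(1+B/\tau))$.

If $B>\tau$, use the level
$$k=\min\big\{K,\ \max\{e^\delta,(1+B/\tau)^2\}\big\},$$
with $k=K$ when $q=0$. We have $\gamma\le H/\sqrt K$ and $\tau\ln k\le\gamma+2\tau\ln(1+B/\tau)$. If $k=K$, the other two terms of (12) appear in (3). If $k<K$, then $k\ge e^\delta$ and $k\ge(1+B/\tau)^2\ge4$, so
$$\frac H{\sqrt k}\le B\sqrt{\frac{\ln k}k}\le\frac{B\sqrt{2\ln(1+B/\tau)}}{1+B/\tau}\lesssim\tau\ln(1+B/\tau).$$
This proves the upper bound.

**Lower bound.** The following lemma is also used for Theorem 4. We interpret $\gamma/0$ as $\infty$, even when $\gamma=0$.

**Lemma 3.** *Fix any signals and $\epsilon$-LDP randomizers. There is a nonincreasing function $w\ge0$ on $[1,\infty)$ with $w(K)=0$ and $\int_1^\infty w(k)\,dk/k\le\delta$ such that, for every $q$, every $k\ge2$ and every aggregator,*
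$$\text{risk}\gtrsim\min\Big\{1,\ \frac\gamma{w(k)},\ \frac H{\sqrt{A_k}}\Big\},\qquad A_k=\min\Big\{k,\ \frac{2k\delta}{\ln k}\Big\}.$$

*Proof.* We may assume $d$ is even, since dropping one symbol changes only constants.

Let $\nu(\cdot\mid s)$ be the law of a report when all attributes are independent and uniform. By (4), some attribute $j$ has $I(X_j;S,Y)\le\delta$. Keep the other attributes uniform. Let $\ell(x,y)$ be the $\nu$-density of the report when attribute $j$ equals $x$, suppressing $s$. Writing $\mathrm{av}$ for the average over $x\in[d]$, we have $\mathrm{av}\,\ell=1$ and $0\le\ell\le K$.

Below, $\mathbb E$ averages over $S$, a uniform $x$, and $y\sim\nu(\cdot\mid S)$. Thus $\mathbb E\Phi(\ell)\le\delta$. Define $w(k)=\mathbb E(\ell-k)_+$. Its stated properties follow from
$$\int_1^\infty(t-k)_+\frac{dk}k=\Phi(t)\,\mathbf 1\{t\ge1\}.$$

Write $\ell-1=u+r$, where $u$ and $r$ are $\min\{\ell,k\}$ and $(\ell-k)_+$ minus their $\nu$-means for fixed $x$ and $s$. Then
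$$\mathbb E|r|\le2w(k),\qquad\mathrm{av}|u|\le2,\qquad\mathbb Eu^2\le A_k.\tag{13}$$
For the last claim, first note that $\mathbb Eu^2\le\mathbb E\min\{\ell,k\}^2\le k$. Next, $\Phi(t)/(t-1)^2$ is decreasing, and $\Phi(k)\ge\frac12(k-1)\ln k$. Hence $(\min\{\ell,k\}-1)^2\le2k\Phi(\ell)/\ln k$, which gives the other bound.

For $z$ uniform on $\{\pm1\}^{d/2}$, put $v_z(2t-1)=z_t$ and $v_z(2t)=-z_t$. Give attribute $j$ the law $p_z=(1+\alpha v_z)/d$, where
$$0<\alpha\le\min\{1/4,\ \gamma/(8w(k))\}.$$
If no such $\alpha$ exists, the claim is trivial. Guess $z_t$ by comparing $\hat p(2t-1)$ with $\hat p(2t)$. Then $\|\hat p-p_z\|_1$ is at least $\alpha$ times the fraction of wrong guesses.

An honest report has density $1+\alpha\,\mathrm{av}(v_zu)+\alpha\,\mathrm{av}(v_zr)$. In both attacks below, the attacker couples each report optimally and independently with a draw from a target law. It submits these draws unless that would change more than $q$ reports, in which case it aborts.

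*Attack 1: suppose $\alpha\le d/(16\sqrt{nA_k})$.* The target density is $1+\alpha\,\mathrm{av}(v_zu)$, which is at least $1/2$. By (13), the expected number of changes is at most $n\alpha w(k)\le q/8$. The attacker aborts with probability at most $1/8$.

Flipping $z_t$ changes the target density by $\pm\frac{2\alpha}d(u(2t-1,y)-u(2t,y))$. Bound relative entropy by $\chi^2$ and sum over users. Averaged over $t$, the relative entropy between the two target transcripts, including the signals, is at most $32n\alpha^2A_k/d^2\le1/8$.

By Pinsker's inequality, the expected fraction of wrong guesses on the target transcript is at least $3/8$. Under the actual attack it is at least $1/4$.

*Attack 2: suppose $\alpha\le\gamma\sqrt{d/A_k}/8$.* The target law is $\nu$. We have $\mathbb E_z(\mathrm{av}(v_zu))^2\le\frac2d\,\mathrm{av}(u^2)$. The expected number of changes is thus at most
$$n\alpha\big(w(k)+\sqrt{A_k/(2d)}\big)\le q/4.$$
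The target transcript is independent of $z$. So the expected fraction of wrong guesses is at least $1/2-1/4$.

In either case the risk is at least $\alpha/4$. Taking the largest $\alpha$ allowed by one of the attacks proves the lemma. ∎

Taking $k=K$ in Lemma 3 gives the first two terms of (3).

For the third, let $q>0$ and $k=2+B/\tau$. Monotonicity gives $w(k)\ln k\le\delta$, so $\gamma/w(k)\ge\tau\ln k$. Also
$$\frac H{\sqrt{A_k}}\gtrsim B\sqrt{\frac{\ln k}k}\ge\frac{B\ln k}k\gtrsim\tau\ln(1+B/\tau).$$
This completes the proof of Theorem 3. ∎

**Fake users.** The upper bound is unchanged, since (11) uses only the expected fraction of replaced reports. For the lower bound, all users now share the same $\nu$ and $\ell$, and we may assume $\gamma>0$.

In Attack 1, (13) lets us choose a probability density $N_0$ with $\gamma N_0\ge\alpha\,\mathrm{av}|r|$. Let the fake reports have density
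$$N_0-\frac{(1-\gamma)\alpha}\gamma\,\mathrm{av}(v_zr)\ \ge0.$$
Each received report then follows the target law with probability $1-\gamma$ and $N_0$ otherwise. This is a post-processing of the target transcript that does not depend on $z$, so the same bound holds.

In Attack 2, some $p_z$ has a report law within total variation distance $\gamma$ of $\nu$. Two such laws have a common $\gamma$-contamination, because their pointwise maximum has mass at most $1+\gamma$. The server then cannot distinguish $p_z$ from the uniform law, and its risk is at least $\alpha/2$.

## Appendix E. Proof of Theorem 4

**Upper bound.** The construction of Section 7.1 has $J\le2+\log_2\log_2K=O(\ln(e\epsilon))$ groups.

If $n<J$, then $n\le d$. In this case $R^*\asymp1$ and a constant estimate suffices.

Otherwise each group has at least $n/(2J)$ users. Restricting to one group multiplies the bounds of Appendix D by at most $2J$. For every $k\in[2,K]$, some available level lies in $[k,k^2]$, and using it at most doubles (12). The aggregator applies (2) to the best group for the given $q$.

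**Lower bound.** Here $K=d$, $\delta\le1/d$ and $B_0:=d/\sqrt{n\delta}\le1$. For large $d$,
$$\int_{\ln d}^{\sqrt d}\frac{dk}{k\ln k}\asymp\ln\ln d.$$
By Lemma 3, some $k\in[\ln d,\sqrt d]$ therefore satisfies $w(k)\ln k\lesssim\delta/\ln\ln d$.

Take $q=\lceil n\delta B_0/k\rceil$. The number being rounded lies in $[1,n]$, so $\tau\asymp B_0/k$ and $B=B_0+\tau\sqrt{d\delta}\asymp B_0$. Since $k\le\sqrt d$, Theorem 3 gives
$$R^*(q)\lesssim\frac{B_0\ln k}k.$$
By Lemma 3, every aggregator has
$$\text{risk}\gtrsim\min\Big\{\frac{\delta B_0}{k\,w(k)},\ B_0\sqrt{\frac{\ln k}k}\Big\}\gtrsim\frac{B_0\ln k}k\,\min\Big\{\ln\ln d,\ \sqrt{\frac k{\ln k}}\Big\}.$$
Since $k\ge\ln d$, the last minimum is $\Omega(\ln\ln d)=\Omega(\ln\epsilon)$. ∎
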